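\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lp}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Martingale decomposition and central limit theorem under the Dedecker--Rio condition in general Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
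\maketitle

\begin{abstract}
Consider an adapted, stationary and ergodic sequence of centered square integrable random variables with values in an arbitrary separable Banach space. We prove that, under a weakened form of the Dedecker--Rio condition, it is the sum of a coboundary and of a square integrable martingale difference sequence for an enlarged filtration. It follows that this condition guarantees the central limit theorem, and its functional form, exactly in the spaces of martingale type 2; no Schauder basis is needed. In spaces of cotype 2, under the same condition, these limit theorems hold if and only if the asymptotic covariance is Gaussian. We give an application to empirical distribution functions in $L^p(\mu)$, $1\le p<2$.
\end{abstract}

\section*{Introduction}

Let $(X_i)_{i\in\Z}$ be a stationary ergodic sequence of centered square integrable random variables, adapted to a stationary filtration $(\F_i)_{i\in\Z}$, and put $S_n=X_1+\dots+X_n$. For real variables, Dedecker and Rio \cite{DR00} showed that the central limit theorem (CLT) and the weak invariance principle (WIP) hold when $X_0\E(S_n|\F_0)$ converges in $\Lp^1$. Hilbert spaces were treated in \cite{DM03}. For variables in a separable Banach space $\B$, Bigot \cite[Theorem 1.4]{Big23} proved the CLT under the condition
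\begin{equation}\label{DR}\tag{DR}
\|X_0\|\,\E(S_n|\F_0)\quad\text{converges in }\Lp^1_\B ,
\end{equation}
provided that $\B$ has a Schauder basis and that its squared norm is twice differentiable away from the origin, with bounded second derivative.

Other dependence conditions have also been studied in Banach spaces. Hannan's condition is considered in \cite{DMP13}, for 2-smooth spaces with a basis. Cuny \cite{Cun17} proved the WIP for stationary martingales, and under versions of the Maxwell--Woodroofe condition, in 2-smooth spaces and in spaces of cotype 2. These two criteria do not contain the Dedecker--Rio condition, even on the real line \cite{DV08}. More recently, Heinrichs and Rodr\'iguez \cite{HR26} obtained a WIP in spaces with a basis, replacing geometry by physical dependence and entropy assumptions.

We show that the dependence in \eqref{DR} can be dealt with without any assumption on the space. In every separable Banach space, \eqref{DR} implies a decomposition
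\[
X_k=D_k+H_{k-1}-H_k ,
\]
where $(D_k)$ is a stationary \emph{square integrable} martingale difference sequence and the coboundary is negligible at the scale $\sqrt n$, almost surely and in $\Lp^2$ (Theorem \ref{main}). It is even enough that the convergence in \eqref{DR} hold in probability, with an integrable limit. In a reflexive space, boundedness in $\Lp^1_\B$ is also enough. Together with Cuny's martingale results, this gives the WIP in every space of martingale type 2, and a necessary and sufficient condition in spaces of cotype 2 (Corollary \ref{cotype}). We also prove a converse: Bigot's theorem is false in every space which does not have martingale type 2 (Theorem \ref{type}).

Martingale approximation goes back to Gordin \cite{Gor69}. For real sequences, Gordin and Peligrad \cite[Proposition 5]{GP11} obtained a maximal approximation in $\Lp^2$ under a stronger condition of Dedecker--Rio type; see also \cite{DM25}. Their martingale is adapted to the original filtration. Such a martingale need not exist in $\ell^p$, $p>2$ (Example \ref{ex2}), so a different construction is required. We induce on a subset of the probability space, a classical device for limit theorems (see for instance \cite{MT04}). The new point is the choice of this subset. We solve Poisson's equation and close a block of summands as soon as the sum of their norms reaches the norm of the solution. A pathwise inequality then shows that the block sums satisfy Gordin's $\Lp^2$ condition.

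Section 1 contains the main results and two examples. Section 2 deals with empirical processes over Sobolev balls. The proofs are in Section 3.

\section{A martingale decomposition and the CLT in Banach spaces}

Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space and $T$ is an invertible, bimeasurable, measure preserving and ergodic transformation of $(\Omega,\mathcal A,\Pb)$. A \emph{stationary filtration} is a non-decreasing family of $\sigma$-algebras of the form $\F_i=T^{-i}\F_0$. We write $\E_i=\E(\cdot|\F_i)$. The variable $X_0$ is $\B$-valued, $\F_0$-measurable and centered, $\E\|X_0\|^2<\infty$, and $X_i=X_0\circ T^i$.

Assuming that $T$ is ergodic, rather than only $(X_i)$, is no restriction as far as \eqref{DR} is concerned. Indeed one may pass to the path space and the natural filtration, and \eqref{DR} is preserved by conditioning.

\begin{df}
The space $\B$ has martingale type 2 if there is $c>0$ such that
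$\E\|\sum_k d_k\|^2\le c\sum_k\E\|d_k\|^2$
for all finite sequences of $\B$-valued martingale differences. It has cotype 2 if there is $c>0$ such that $\sum_k\|x_k\|^2\le c\,\E\|\sum_k\eps_kx_k\|^2$ for all finite sequences in $\B$, where the $\eps_k$ are independent symmetric signs.
\end{df}

By Pisier's theorem (\cite[Section 3]{Pis75}, \cite[Chapter 10]{Pis16}), $\B$ has martingale type 2 if and only if it has an equivalent norm $|\cdot|$ which is \emph{2-smooth}, that is, $|x+y|^2+|x-y|^2\le 2|x|^2+c|y|^2$ for some $c$ and all $x,y$. Such a space is reflexive. The spaces considered in \cite{Big23} are 2-smooth. The spaces $L^p(\mu)$ have martingale type 2 for $2\le p<\infty$, and cotype 2 for $1\le p\le2$.

\begin{df}
The sequence $(X_i)$ satisfies the CLT if $S_n/\sqrt n$ converges in distribution to a centered Gaussian variable in $\B$. It satisfies the WIP if the process $t\mapsto n^{-1/2}(S_{[nt]}+(nt-[nt])X_{[nt]+1})$ converges in distribution in $C([0,1],\B)$ to a $\B$-valued Brownian motion.
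\end{df}

We use two conditions, each of which is implied by \eqref{DR}:
\begin{gather}
\|X_0\|\,\E_0(S_n)\ \text{ converges in probability to an integrable variable},\label{C1}\tag{C1}\\
\liminf_{n\to\infty}\ \E\Big(\|X_0\|\,\Big\|\frac1n\sum_{k=1}^n\E_0(S_k)\Big\|\Big)<\infty .\label{C2}\tag{C2}
\end{gather}

\begin{thm}\label{main}
Assume that \eqref{C1} holds, or that $\B$ is reflexive and \eqref{C2} holds. Then there exist a stationary filtration $(\G_i)$ with $\F_i\subset\G_i$, a $\G_0$-measurable variable $D_0\in\Lp^2_\B$ with $\E(D_0|\G_{-1})=0$, and a $\B$-valued random variable $H_0$ such that
\begin{equation}\label{dec}
X_k=D_k+H_{k-1}-H_k,\qquad\text{where } D_k=D_0\circ T^k,\ H_k=H_0\circ T^k .
\end{equation}
Moreover, with $M_n=D_1+\dots+D_n$,
\begin{equation}\label{approx}
\frac1{\sqrt n}\max_{1\le k\le n}\|S_k-M_k\|\longrightarrow0\quad\text{almost surely and in }\Lp^2 .
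\end{equation}
In particular, for $x^*,y^*\in\B^*$,
\begin{equation}\label{K}
K(x^*,y^*):=\lim_{n\to\infty}\frac1n\E\big(x^*(S_n)y^*(S_n)\big)=\E\big(x^*(D_0)y^*(D_0)\big),
\end{equation}
and $(X_i)$ satisfies the CLT, or the WIP, if and only if $(D_i)$ does.
\end{thm}

No integrability is claimed for $H_0$. Under \eqref{DR} the series $\sum_{k\in\Z}\operatorname{cov}(x^*(X_0),y^*(X_k))$ converges, and its sum is $K(x^*,y^*)$. The next theorem therefore contains \cite[Theorem 1.4]{Big23}. It also identifies the spaces in which the conclusion of that theorem is valid.

\begin{thm}\label{type}
For a separable Banach space $\B$, the following are equivalent. The statements (ii)--(iv) range over all sequences and filtrations as described at the beginning of this section.
\begin{enumerate}[label=(\roman*)]
\item $\B$ has martingale type 2.
\item Every sequence satisfying \eqref{C1} or \eqref{C2} satisfies the WIP, with covariance $K$.
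\item Every sequence satisfying \eqref{DR} satisfies the CLT.
\item For every bounded martingale difference sequence $(X_i)$, the sequence $(\|S_n\|/\sqrt n)$ is bounded in probability.
\end{enumerate}
\end{thm}

Theorem \ref{main} remains useful outside this class of spaces.

\begin{cor}\label{cotype}
Let $\B$ have cotype 2, and let the assumptions of Theorem \ref{main} hold. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $S_n/\sqrt n$ converges in distribution;
\item $K$ is the covariance of a Gaussian variable in $\B$;
\item $(X_i)$ satisfies the WIP, with covariance $K$.
\end{enumerate}
\end{cor}

\begin{rem}
Condition \eqref{DR} holds as soon as $\sum_n\E(\|X_0\|\|\E_0(X_n)\|)<\infty$. Let $\beta(n)$ be the $\beta$-mixing coefficient between $\F_0$ and $\sigma(X_n)$, and let $Q_{\|X_0\|}$ be the upper tail quantile function of $\|X_0\|$. Berbee's coupling bounds the $n$-th term of the series by $2\int_0^{\beta(n)}Q_{\|X_0\|}^2(u)\,du$, whatever the space. So Theorem \ref{main} applies in every separable Banach space under the mixing condition of \cite[Corollary 1.7(i)]{Big23}.
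\end{rem}

In the two examples below, $(X_i)$ is the stationary version of a concatenation of i.i.d.\ finite words of integrable length, and $(\F_i)$ is its natural filtration. Such a process is ergodic. The expectation of a nonnegative function of the current word and position equals the expectation of its sum over one word, divided by the mean length.

\begin{exm}[\eqref{C1} is strictly weaker than \eqref{DR}]\label{ex1}
Let $\B=\R$. Draw $N\ge1$ with probability proportional to $N^{-7/2}$, and an independent symmetric sign $\eps$. The word is
\[
\eps\cdot\big(N+\tfrac12,\ \underbrace{1,-1,\dots,1,-1}_{2N^2},\ N,\ \underbrace{0,\dots,0}_{N^2},\ -N\big).
\]
Its length and the sum of its squared letters are $O(N^2)$, so $X_0\in\Lp^2$. The first letter reveals the whole word. By symmetry, $\E_0(S_n)$ is the sum of those of the next $n$ letters which belong to the current word. It converges almost surely to the sum $g$ of the remaining letters. The sum of $|X_0g|$ over a word is $2N^2$, so \eqref{C1} holds.

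On the other hand, if $N^2\ge n$, then $|X_0\E_0(S_n)|\ge N-1$ at each of the last $n$ alternating letters. Hence, for $n\geq2$,
\[
\E|X_0\E_0(S_n)|\ge c\,n\sum_{N\ge\sqrt n}(N-1)N^{-7/2}\ge c'n^{1/4}.
\]
By Jensen's inequality, \eqref{DR} fails for every filtration to which $(X_i)$ is adapted.
\end{exm}

\begin{exm}[The filtration has to be enlarged]\label{ex2}
Let $\B=\ell^p$ with $2<p<\infty$, and label its canonical basis $(e_{N,i})_{N\ge2,\,1\le i\le N}$. Draw $N\ge 2$ with probability proportional to $N^{-4}$, and independent symmetric signs $\eps_i$. The word is
\[
\Big(\eps_1e_{N,1},\ \dots,\ \eps_Ne_{N,N},\ N\sum_{i=1}^N\eps_ie_{N,i}\Big).
\]
The support of $X_0$ reveals $N$ and the position in the word. Let $g=N\sum_{j\le i}\eps_je_{N,j}$ at position $i\le N$, and $g=0$ at the last position. Then $\E_0(S_n)=g$ if the current word ends by time $n$, and $\E_0(S_n)=0$ otherwise. The sums of $\|X_0\|^2$ and of $\|X_0\|\|g\|$ over a word are $O(N^{2+2/p})$. Since $p>2$, we get $X_0\in\Lp^2_\B$, and \eqref{DR} holds by dominated convergence.

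The variable $d_k=X_k+g\circ T^k-g\circ T^{k-1}$ equals $(N+1)\eps_ie_{N,i}$ at position $i\le N$, and $0$ at the last position. Thus $(d_k)$ is a martingale difference sequence for $(\F_k)$, and $\E\|d_0\|^2=\infty$. Suppose that $d'_k=d'_0\circ T^k$ were martingale differences for $(\F_k)$, with $d_0'\in\Lp^2_\B$ and $\E\|S_n-\sum_{k=1}^nd_k'\|^2=o(n)$. Each coordinate of $g$ is bounded, so orthogonality would show that each coordinate of $d_0-d_0'$ vanishes. This is impossible. Hence one cannot take $\G_i=\F_i$ in Theorem \ref{main}.
\end{exm}

\section{Application to empirical processes over Sobolev balls}

Let $Y_0$ be an $\F_0$-measurable real variable with distribution function $F$. Put $Y_i=Y_0\circ T^i$ and $F_n(t)=n^{-1}\sum_{k=1}^n\ind_{Y_k\le t}$. Let $\mu$ be a $\sigma$-finite Borel measure on $\R$, let $1\le p<\infty$, and let $q$ be the conjugate exponent. Define
\[
\xi_k(t)=\ind_{Y_k\le t}-\ind_{0\le t},\qquad Z_k=\|\xi_k\|_{L^p(\mu)},
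\]
and assume that $0<\E Z_0^2<\infty$. The variables $X_k=\xi_k-\E\xi_k$ take values in $L^p(\mu)$, and $S_n/\sqrt n=\sqrt n(F_n-F)$.

Consider the Sobolev ball formed by the functions
\[
f(y)=f(0)-\int\varphi(t)(\ind_{y\le t}-\ind_{0\le t})\,d\mu(t),\qquad \|\varphi\|_{L^q(\mu)}\le1 .
\]
For such $f$ we have $n^{-1}\sum_{k\le n}f(Y_k)-\E f(Y_0)=-\int\varphi\,(F_n-F)\,d\mu$. A CLT in $L^p(\mu)$ is therefore a uniform CLT over this ball, as in \cite{DM07}.

Following \cite{DP05}, put
\[
b_k=\sup_{t\in\R}|\Pb(Y_k\le t\,|\,\F_0)-F(t)|,\qquad\tilde\beta(k)=\E b_k .
\]
With $Q(u)=\inf\{x\ge0:\Pb(Z_0>x)\le u\}$, we assume
\begin{equation}\label{quant}
\sum_{k\ge0}\int_0^{\tilde\beta(k)}Q^2(u)\,du<\infty .
\end{equation}
Then $\sum_k\tilde\beta(k)<\infty$, so that
\[
\Gamma(s,t)=\sum_{k\in\Z}\operatorname{cov}(\ind_{Y_0\le s},\ind_{Y_k\le t})
\]
is a bounded function. For $p\ge2$, the CLT under \eqref{quant} is \cite[Corollary 2.3]{Big23}, up to the convention at the atoms of $\mu$. We can now treat the remaining exponents.

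\begin{cor}\label{emp}
Let $1\le p<2$ and assume \eqref{quant}. Then $\sqrt n(F_n-F)$ converges in distribution in $L^p(\mu)$ if and only if
\begin{equation}\label{pregauss}
\int_\R\Gamma(t,t)^{p/2}\,d\mu(t)<\infty .
\end{equation}
In that case the limit is a centered Gaussian process with covariance function $\Gamma$, and the WIP holds.
\end{cor}

For i.i.d.\ variables, $p=1$ and Lebesgue measure, \eqref{pregauss} is the condition $\int\sqrt{F(1-F)}\,dt<\infty$ of \cite{BGM99}. For dependent sequences and $p<2$, sufficient conditions were given in \cite{Cun17} and, for $p=1$, in \cite{DM17}.

\section{Proofs}

For random variables $g,h,r,f,W,\dots$ a subscript denotes a shift: $g_k=g\circ T^k$, also when $k$ is random. The letters $S_k$, $M_k$ and $V_k=\sum_{j=1}^k\|X_j\|$ denote sums, with $S_0=M_0=0$ and $V_0=0$.

\subsection{A general result}

For an $\F_0$-measurable $h\in\Lp^1_\B$, let
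\[
r(h)=\E_0(X_1+h_1)-h
\]
be its defect in Poisson's equation. The map $h\mapsto r(h)$ is affine.

\begin{thm}\label{general}
Assume that there are $\F_0$-measurable variables $h^{(n)}\in\Lp^1_\B$ such that $\E\|r(h^{(n)})\|\to0$ and $\|X_0\|h^{(n)}$ converges in probability to an integrable variable. Then the conclusions of Theorem \ref{main} hold.
\end{thm}

We recall Kac's formula. Let $\Pb(E)>0$ and $\rho_E=\inf\{k\ge1:T^k\omega\in E\}$. Almost every orbit visits $E$ infinitely often in both directions of time. The induced map $T_E=T^{\rho_E}$ is an invertible measure preserving transformation of $E$, and for $f\ge0$,
\begin{equation}\label{kac}
\E\Big(\ind_E\sum_{k=0}^{\rho_E-1}f_k\Big)=\E\Big(\ind_E\sum_{k=1}^{\rho_E}f_k\Big)=\E f .
\end{equation}
If a variable is integrable on each set of a countable $\F_k$-measurable partition, we define its conditional expectation given $\F_k$ on each set separately. The result does not depend on the partition, and the usual rules apply.

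\subsection{Proof of Theorem \ref{general}}

We may assume that $\Pb(X_0\ne0)>0$.

\medskip\noindent\textit{Step 1: a solution of Poisson's equation.}
Passing to a subsequence, we may assume that $\|X_0\|h^{(n)}$ converges almost surely. Then $h^{(n)}$ converges almost surely on $\{X_0\ne0\}$ to some $\gamma$. By Egorov's theorem there are $C\in\F_0$ with $\Pb(C)>0$ and $L<\infty$ such that, on $C$, the convergence is uniform and $\|\gamma\|\le L$.

Put $\rho=\rho_C$. The sets $C_j=T^j(C\cap\{\rho>j\})$, $j\ge0$, form an $\F_0$-measurable partition of $\Omega$, up to a null set: $C_j$ is the event that the last visit to $C$ up to time $0$ takes place at time $-j$. By stationarity and \eqref{kac}, for $f\ge0$,
\begin{equation}\label{local}
\E\Big(\ind_{C_j}\sum_{k=0}^{\rho-1}f_k\Big)\le\E f,\qquad
\E\Big(\ind_{C_j}\sum_{k=1}^{\rho}f_k\Big)\le\E f .
\end{equation}
Hence $\zeta=S_\rho+\gamma_\rho$ is integrable on each $C_j$, and we can define $g=\E_0(\zeta)$.

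Fix $n$ and write $h=h^{(n)}$, $r=r(h)$. The variables $d_k=X_k+h_k-h_{k-1}-r_{k-1}$ form a stationary sequence of integrable martingale differences. By \eqref{local}, the series $\sum_{k\ge1}\ind_{\rho\ge k}d_k$ converges absolutely in $\Lp^1_\B$ on each $C_j$. Since $\{\rho\ge k\}\in\F_{k-1}$, its conditional expectation given $\F_0$ vanishes. In other words,
\[
h=\E_0\Big(S_\rho+h_\rho-\sum_{k=0}^{\rho-1}r_k\Big).
\]
Using \eqref{local} again,
\[
\E\big(\ind_{C_j}\|h^{(n)}-g\|\big)\le\sup_C\|h^{(n)}-\gamma\|+\E\|r(h^{(n)})\|\longrightarrow0 .
\]
So $h^{(n)}\to g$ in probability on all of $\Omega$. Consequently $g=\gamma$ on $C$, and
\begin{equation}\label{Lambda}
\Lambda:=\E\big(\|X_0\|\|g\|\big)<\infty .
\end{equation}

Let $k\ge1$. On $\{\rho=k\}$ we have $\zeta=S_k+g_k$. On $\{\rho>k\}$ we have $\zeta=S_k+\zeta\circ T^k$. Therefore $\E_k(\zeta)=S_k+g_k$ on $\{\rho\ge k\}$. If $\tau$ is a stopping time with $1\le\tau\le\rho$, it follows that $S_\tau+g_\tau=\E(\zeta|\F_\tau)$, and thus
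\begin{equation}\label{stop}
\E_0(S_\tau+g_\tau)=g .
\end{equation}

\medskip\noindent\textit{Step 2: the blocks.}
We mark a random set of integers. Every $k$ with $T^k\omega\in C$ is marked. Between two such times we proceed from left to right: if $s$ is marked, the next marked time is the smallest $k>s$ such that
\[
T^k\omega\in C\qquad\text{or}\qquad\sum_{j=s+1}^k\|X_j\|\ge\|g_k\| .
\]
Let $A$ be the event that $0$ is marked. On $C_j$, this event is determined by $(X_i,g_i)_{-j\le i\le0}$, so $A\in\F_0$. The rule commutes with the shift, so $k$ is marked if and only if $T^k\omega\in A$. Let $\tau=\rho_A$. Since $C\subset A$, we have $\tau\le\rho$.

On $A$, the rule gives $V_k<\|g_k\|$ for $1\le k<\tau$. Hence
\[
V_{\tau-1}^2=\sum_{k=1}^{\tau-1}\|X_k\|(V_k+V_{k-1})\le2\sum_{k=1}^{\tau-1}\|X_k\|\|g_k\| .
\]
As $V_\tau^2\le2V_{\tau-1}^2+2\|X_\tau\|^2$, formulas \eqref{kac} and \eqref{Lambda} yield
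\begin{equation}\label{V}
\E(\ind_AV_\tau^2)\le4\Lambda+2\E\|X_0\|^2<\infty .
\end{equation}
The rule also gives $\|g_\tau\|\le\max(V_\tau,L)$ on $A$. Since $T_A$ preserves the measure on $A$,
\begin{equation}\label{gA}
\E(\ind_A\|g\|^2)=\E(\ind_A\|g_\tau\|^2)<\infty .
\end{equation}

\medskip\noindent\textit{Step 3: the martingale.}
Let $\tau(i)=i+\tau\circ T^i$ be the first marked time strictly after $i$. These are stopping times, and $\tau(i)\le\tau(i+1)$. Put
\[
\G_i=\{E\in\mathcal A:\ E\cap\{\tau(i)=k\}\in\F_k\text{ for all }k>i\}.
\]
Then $(\G_i)$ is non-decreasing, $\G_i=T^{-i}\G_0$, and $\F_i\subset\G_i$. Define
\[
H_0=S_\tau+g_\tau,\qquad D_0=\ind_A(H_0-g).
\]
The variable $D_0$ is $\G_0$-measurable, and it is square integrable by \eqref{V} and \eqref{gA}. If $E\in\G_{-1}$, then $E\cap A=E\cap\{\tau(-1)=0\}$ belongs to $\F_0$. By \eqref{stop},
\[
\E(\ind_ED_0)=\E\big(\ind_{E\cap A}(H_0-g)\big)=0 .
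\]
Thus $\E(D_0|\G_{-1})=0$.

If the time $1$ is not marked, then $D_1=0$ and $H_0=X_1+H_1$. If it is marked, then $D_1=H_1-g_1$ and $H_0=X_1+g_1$. In both cases $X_1=D_1+H_0-H_1$, which proves \eqref{dec}.

\medskip\noindent\textit{Step 4: the remainder.}
Let $R_n=\max_{1\le k\le n}\|S_k-M_k\|=\max_{1\le k\le n}\|H_0-H_k\|$. Put $W=V_\tau+\|g_\tau\|$ and $W'=W\circ T_A^{-1}$ on $A$, and $W=W'=0$ outside $A$. Both variables are square integrable. If $s<s'$ are consecutive marked times and $s\le k<s'$, then
\[
\|H_k\|=\|X_{k+1}+\dots+X_{s'}+g_{s'}\|\le W_s=W'_{s'} .
\]
On $\{\tau\le n\}$, for each $k\in[0,n]$, at least one of the corresponding times $s,s'$ lies in $[1,n]$. Therefore
\begin{equation}\label{R1}
R_n\ind_{\tau\le n}\le2\max_{1\le s\le n}(W_s+W'_s).
\end{equation}
The right side is the maximum of $n$ identically distributed square integrable variables, so it is $o(\sqrt n)$ almost surely and in $\Lp^2$. As $\tau$ is finite, the almost sure part of \eqref{approx} follows.

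On $\{\tau>n\}$ we have $D_1=\dots=D_n=0$, so $R_n\le V_n$. By \eqref{kac},
\[
\E(\ind_{\tau>n}V_n^2)=\E\Big(\ind_A\sum_{0\le i<\tau-n}(V_{i+n}-V_i)^2\Big)\le n\,\E(\ind_{A\cap\{\tau>n\}}V_\tau^2).
\]
The inequality holds because each difference $V_{i+n}-V_i$ is at most $V_\tau$, and their sum is at most $nV_\tau$. The last expectation tends to $0$ by \eqref{V}. Together with \eqref{R1}, this proves \eqref{approx}.

Formula \eqref{K} follows from \eqref{approx} and the orthogonality of martingale differences. The assertion on the CLT and the WIP also follows from \eqref{approx}. \qed

\subsection{Proof of Theorem \ref{main}}

We check the assumption of Theorem \ref{general}. Again we may assume that $\Pb(X_0\ne0)>0$.

\medskip\noindent\textit{Under \eqref{C1}.}
Take $h^{(n)}=\E_0(S_n)$. Then $r(h^{(n)})=\E_0(X_{n+1})$, and we must show that this tends to $0$ in $\Lp^1_\B$. Let $U=\E(X_0|\bigcap_i\F_i)$. By the reverse martingale theorem, which holds in every Banach space,
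\[
\E\|\E_0(X_n)-U_n\|=\E\|\E_{-n}(X_0)-U\|\longrightarrow0 .
\]
By \eqref{C1}, $\ind_{X_0\ne0}\E_0(X_n)\to0$ in probability, and hence in $\Lp^1_\B$ by uniform integrability. It follows that $\E(\ind_{X_0\ne0}\|U_n\|)\to0$. By ergodicity, the Ces\`aro means of this sequence converge to $\Pb(X_0\ne0)\,\E\|U\|$. So $U=0$, as required.

\medskip\noindent\textit{Under \eqref{C2}, for $\B$ reflexive.}
We start from the averages $a^{(n)}=n^{-1}\sum_{k=1}^n\E_0(S_k)$ used by Wu and Woodroofe \cite{WW04}. By the mean ergodic theorem,
\[
r(a^{(n)})=n^{-1}\E_0(S_{n+1}-X_1)\longrightarrow0\quad\text{in }\Lp^1_\B .
\]
The following compactness argument is standard; compare \cite{DRS93}. Choose $n_i\uparrow\infty$ such that the real variables $\|X_0\|\|a^{(n_i)}\|$ are bounded in $\Lp^1$. By Koml\'os' theorem \cite{Kom67} we may assume that their Ces\`aro means converge almost surely to a finite limit. Put $\bar a^{(m)}=m^{-1}\sum_{i\le m}a^{(n_i)}$. Then $J=\sup_m\|X_0\|\|\bar a^{(m)}\|$ is almost surely finite.

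The sequence $\|X_0\|\bar a^{(m)}/(1+J)$ is bounded in the reflexive space $\Lp^2_\B$. By Mazur's lemma there are convex combinations $h^{(n)}$ of $\{\bar a^{(m)}:m\ge n\}$ such that $\|X_0\|h^{(n)}/(1+J)$ converges in $\Lp^2_\B$. Thus $\|X_0\|h^{(n)}$ converges in probability. This sequence is bounded in $\Lp^1_\B$, so its limit is integrable by Fatou's lemma. Finally $r(h^{(n)})\to0$ in $\Lp^1_\B$, because $r$ is affine. \qed

\subsection{Proofs of Theorem \ref{type} and Corollary \ref{cotype}}

We need the following result \cite[Proposition 3.2]{Cun17}. A centered variable is \emph{pregaussian} if its covariance is that of a Gaussian variable in $\B$. In a 2-smooth space, every centered variable of $\Lp^2_\B$ is pregaussian \cite[Proposition 9.24]{LT91}.

\begin{prp}[Cuny]\label{cuny}
Let $\B$ be 2-smooth or of cotype 2, and let $(\G_i)$ be a stationary filtration for the ergodic map $T$. Let $D_0\in\Lp^2_\B$ be pregaussian and $\G_0$-measurable, with $\E(D_0|\G_{-1})=0$. Then $(D_0\circ T^i)$ satisfies the WIP, with the covariance of $D_0$.
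\end{prp}

\begin{proof}[Proof of Corollary \ref{cotype}]
By \eqref{approx} and the real martingale CLT, $x^*(S_n)/\sqrt n$ converges in distribution to $\mathcal N(0,K(x^*,x^*))$ for every $x^*\in\B^*$. Hence (i) implies (ii). By \eqref{K}, (ii) says that $D_0$ is pregaussian, so (iii) follows from Proposition \ref{cuny} and Theorem \ref{main}. Clearly (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{type}]
Under (i), $\B$ is reflexive and has an equivalent 2-smooth norm. So (ii) follows from Theorem \ref{main} and Proposition \ref{cuny}. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate, since martingale differences satisfy \eqref{DR}.

Assume (iv). A \emph{dyadic martingale} of length $n$ is a sequence
\[
f(k)=\sum_{i=1}^k\eps_i\,x_i(\eps_1,\dots,\eps_{i-1}),\qquad 0\le k\le n,
\]
where the $\eps_i$ are independent symmetric signs and the $x_i$ are $\B$-valued functions. Put $f^*=\max_k\|f(k)\|$ and $s(f)^2=\sum_i\|x_i\|^2$. Martingale type 2 can be tested on dyadic martingales (\cite[Section 3]{Pis75}, \cite[Chapter 10]{Pis16}). It is therefore enough to bound $\E (f^*)^2$ by a constant multiple of $\E s(f)^2$.

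\medskip\noindent\textit{Step 1. There is $c>0$ such that $\Pb(\|f(n)\|>c\sqrt n)\le1/16$ for every dyadic martingale of any length $n$ with $\|x_i\|\le1$ for all $i$.}

Suppose not. A counterexample for the constant $c$ has length greater than $c^2$. So we can find such martingales $f^{(j)}$, $j\ge1$, of lengths $n_j$, with $n_{j+1}>2n_j$ and
\[
\Pb\big(\|f^{(j)}(n_j)\|>4^j\sqrt{n_j}\big)>1/16 .
\]
Choose primes $p_j\in(n_j,2n_j]$; they are distinct. Add to $f^{(j)}$ an initial step with zero increment, multiply all later increments by the sign drawn at that step, and complete with zero increments. We may thus assume that $f^{(j)}$ has length $p_j$ and a symmetric terminal value, with
\[
\Pb\big(\|f^{(j)}(p_j)\|>4^j\sqrt{p_j/2}\big)>1/16 .
\]

Take independent signs $(\eps_{j,k})_{j\ge1,k\in\Z}$ and, independently of them, independent phases $u_j$ uniform on $\Z/p_j\Z$. For each $j$, cut $\Z$ into intervals of length $p_j$ starting at the integers congruent to $u_j$. On each interval, let the variables $Y^{(j)}_k$ be the successive increments of $f^{(j)}$, driven by the signs $\eps_{j,k}$ of that interval. Put
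\[
X_k=\sum_{j\ge1}2^{-j}Y_k^{(j)} .
\]
This is a stationary sequence of martingale differences, bounded by $1$, for the filtration $\F_k=\sigma(u_j,\eps_{j,i}:j\ge1,\ i\le k)$. The underlying transformation is the product of a Bernoulli shift and of a rotation of $\prod_j\Z/p_j\Z$. The rotation is ergodic because the primes are distinct, so the product is ergodic.

Condition on the phases. The set $\{1,\dots,2p_j\}$ contains a whole interval of the $j$-th family. Hence $S_{2p_j}=2^{-j}\eta+\eta'$, where $\eta$ is distributed as $f^{(j)}(p_j)$ and is independent of $\eta'$. Since $\eta$ is symmetric,
\[
\Pb\big(\|S_{2p_j}\|>2^j\sqrt{p_j/2}\big)\ge\tfrac12\,\Pb\big(\|\eta\|>4^j\sqrt{p_j/2}\big)\ge1/32 .
\]
This contradicts (iv).

\medskip\noindent\textit{Step 2. If $s(f)\le a$ almost surely, then $\Pb(f^*>8ca)\le1/8$.}

By homogeneity we may take $a=1$. Let $n$ be the length of $f$, let $N\ge\sqrt n$ be an integer, and put $m_i=\lfloor N\|x_i\|\rfloor+1$. We generate the signs $\eps_1,\dots,\eps_n$ one after the other. To generate $\eps_i$, run a simple random walk from $0$ until it reaches $\pm m_i$, and let $\eps_i$ be the sign of the exit point. During this run, multiply the steps of the walk by the vector $Nx_i/m_i$, whose norm is at most $1$.

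Concatenating the $n$ runs, and continuing with zero increments, gives a dyadic martingale with increments in the unit ball. At the end $\theta$ of the last run, its value is $Nf(n)$. Moreover
\[
\E\theta=\E\sum_im_i^2\le2N^2+2n\le4N^2 .
\]
By Step 1, applied at time $64N^2$, and Markov's inequality,
\[
\Pb(\|f(n)\|>8c)\le\tfrac1{16}+\Pb(\theta>64N^2)\le\tfrac18 .
\]
The claim follows by applying this to $f$ stopped when its norm first exceeds $8c$.

\medskip\noindent\textit{Step 3: extrapolation.}
We use the good-$\lambda$ method of Burkholder and Gundy \cite{BG70}. Let $f$ be any dyadic martingale, let $\lambda>0$ and $\delta=1/(1+8c)$. Define the stopping times
\[
\nu=\inf\{k:\|f(k)\|>\lambda\},\qquad\kappa=\inf\Big\{k\ge0:\sum_{i\le k+1}\|x_i\|^2>\delta^2\lambda^2\Big\},
\]
with $x_i=0$ for $i>n$. Given the signs up to time $\nu$, the increments $\ind_{\nu<i\le\kappa}\eps_ix_i$ define a dyadic martingale $\tilde f$ with $s(\tilde f)\le\delta\lambda$. On the event $\{f^*>2\lambda,\ s(f)\le\delta\lambda\}$ we have $\kappa=\infty$ and $\|f(\nu)\|\le(1+\delta)\lambda$. Hence $\tilde f^*>(1-\delta)\lambda=8c\delta\lambda$ on this event. By Step 2,
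\[
\Pb(f^*>2\lambda)\le\tfrac18\Pb(f^*>\lambda)+\Pb(s(f)>\delta\lambda).
\]
Integrating against $2\lambda\,d\lambda$ gives $\frac14\E(f^*)^2\le\frac18\E(f^*)^2+\delta^{-2}\E s(f)^2$. Thus $\E(f^*)^2\le8\delta^{-2}\E s(f)^2$, and (i) holds.
\end{proof}

\subsection{Proof of Corollary \ref{emp}}

Here $\|\cdot\|$ is the norm of $L^p(\mu)$. We first check \eqref{DR}, by splitting the real line as in the proof of \cite[Corollary 2.3]{Big23}. Fix $n\ge1$ and put $\beta=\tilde\beta(n)$. If $\beta=0$, then $\E_0(X_n)=0$. Otherwise let $v=Q(\beta)$, so that $\Pb(Z_0>v)\le\beta$.

Let $J_t=[0,t]$ for $t\ge0$ and $J_t=[t,0)$ for $t<0$. The set $I=\{t:\mu(J_t)\le v^p\}$ satisfies $\mu(I)\le2v^p$. If $\xi_n(t)\ne0$, then $Z_n^p\ge\mu(J_t)$. Hence $\|\ind_{I^c}\xi_n\|\le Z_n\ind_{Z_n>v}$, and
\[
\|\E_0(X_n)\|\le2v\,b_n+\E_0(Z_n\ind_{Z_n>v})+\E(Z_0\ind_{Z_0>v}).
\]
Put $m=\E Z_0$. We have $\|X_0\|\le Z_0+m$, $0\le b_n\le1$ and $\E b_n=\beta$. The Hardy--Littlewood rearrangement inequality gives
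\[
\E\big(\|X_0\|\|\E_0(X_n)\|\big)\le2v\int_0^\beta(Q+m)+\int_0^\beta(Q+m)Q+2m\int_0^\beta Q\le8\int_0^\beta Q^2 .
\]
For the last inequality we used $v\le Q$ on $(0,\beta)$, the bound $m\beta\le\int_0^\beta Q$, and the Cauchy--Schwarz inequality. So \eqref{quant} implies \eqref{DR}. By Corollary \ref{cotype}, it remains to show that $K$ is a Gaussian covariance if and only if \eqref{pregauss} holds.

The kernel $\Gamma$ is nonnegative definite. By dominated convergence, it is continuous for the pseudometric $|F(s)-F(t)|$. So there is a jointly measurable centered Gaussian process $G$ with covariance function $\Gamma$. Let $\mathcal E$ be the set of bounded Borel functions vanishing outside a set of finite measure. For $\varphi\in\mathcal E$, \eqref{K} and dominated convergence give
\begin{equation}\label{KG}
K(\varphi,\varphi)=\iint\varphi(s)\varphi(t)\Gamma(s,t)\,d\mu(s)\,d\mu(t)=\E\Big(\int\varphi G\,d\mu\Big)^2 .
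\end{equation}

If \eqref{pregauss} holds, then $\E\|G\|^p<\infty$, so $G$ is a Gaussian variable in $L^p(\mu)$. Both $G$ and $D_0$ have square integrable norms. By truncation and dominated convergence, the equality of the first and last terms of \eqref{KG} extends to all $\varphi\in L^q(\mu)$. Thus $G$ has covariance $K$.

Conversely, let $G'$ be a centered Gaussian variable in $L^p(\mu)$ with covariance $K$. If $\mu(E)<\infty$, then \eqref{KG} shows that $\ind_EG$ and $\ind_EG'$ have the same law. With $\mathcal N$ a standard normal variable, we get
\[
\E|\mathcal N|^p\int_E\Gamma(t,t)^{p/2}\,d\mu(t)=\E\|\ind_EG'\|^p\le\E\|G'\|^p<\infty .
\]
Letting $E$ increase to $\R$ proves \eqref{pregauss}. \qed

\end{document}
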